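# Inapproximability of Network Flow Deadline Scheduling Without the PCP Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gushchin, Tseng and Tang proved that, for network flows on fixed routes, maximizing the number of satisfied deadlines is NP-hard and has no polynomial-time constant-factor approximation unless P=NP. Their proof imports the inapproximability of Maximum Independent Set, whose known proofs require the PCP theorem or comparable machinery. This article proves the same statement by a short, self-contained reduction from graph 3-coloring. Apart from the NP-completeness of 3-coloring, it uses only elementary algebra over finite fields, averaging, and Chebyshev's inequality. The key point is that one link can forbid a whole set of flows from finishing together, so the encoding carried by the flows has to be decoded but never tested. The hard instances have unit flow sizes, a common lifespan, and integer link capacities that need not be equal.**

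## I. Introduction

A flow in a data center is often useful only if it is delivered by its deadline. When capacity is scarce, a controller must decide which flows to serve, and it is natural to ask how close an efficient controller can come to the best choice. Gushchin, Tseng and Tang [1, Proposition 2] answered this for the offline problem with fixed routes: it is NP-hard, and no constant approximation ratio is achievable in polynomial time unless P=NP.

Their reduction from Maximum Independent Set (MIS) is brief, because the approximation gap is already present in its input. All of the difficulty lies in creating that gap. Feige et al. [2] first obtained it from probabilistically checkable proofs (PCPs), under an assumption stronger than P≠NP. Arora and Safra [3] reached NP-hardness by composing verifiers, and the result is now usually derived from the PCP theorem [4], [5]. The simplest algebraic proof of that theorem known to us is the recent one of Amireddy et al. [6], which builds on [7]. It avoids composition, but it still needs the line-versus-point low-degree theorem, together with testers and correctors for two inner encodings. For some other problems, direct gap reductions have replaced the PCP theorem [8], [9].

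Here we create the gap directly for deadline scheduling, using two features of the problem. First, a link of capacity $k-1$ can forbid $k$ given unit flows from all finishing, whereas an edge in MIS forbids only a pair. Second, a schedule may drop flows but may never overload a link, so a single violated constraint is enough to exclude it. We can therefore let the flows carry symbols of a code, and forbid every small set of flows that decodes to a violated equation. The soundness proof never asks whether the served flows resemble a codeword. This removes the inner verifier and its testers, as well as the reduction to constantly many bit queries. The remaining outer part needs only a few lines of interpolation in place of a low-degree theorem.

The individual tools are known. The tests of subsection III-A form a weak PCP, with polylogarithmically many queries, of the kind introduced in [10]. They use the vanishing certificate of Alon [11] and Ben-Sasson and Sudan [12], applied to 3-coloring as in [7]. Proposition 2 is a variant of the grid argument of Rubinfeld and Sudan [13], and the sampling in subsection III-B is that of Chor and Goldreich [14]. Decoding a polynomial along a line goes back to Beaver and Feigenbaum [15], and our constant-degree encoding is close to the set-multilinear encoding of [6].

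The closest reductions are those of Lin [16] and Lin, Ren, Sun and Wang [17] for parameterized clique, which refine [2] by defining conflicts through local decoding. The authors of [17] also remark that decoders with more queries lead to hyperedges, but their framework requires the code to be locally testable. Our contribution is to use an untested code on top of a weak PCP, which gives a short polynomial-time reduction. We have not found this argument in the literature.

Section II describes the model and expresses forbidden sets by links. Section III builds the reduction and proves the main result, Proposition 5. Section IV concludes.

## II. Problem Formulation

We recall the model of [1] in subsection II-A, and isolate in subsection II-B the only property of networks that we need.

### A. Problem Setup

The network is a directed graph with link capacities $c(e)\ge 0$. Each of $n$ flows $f_i$ has a fixed path from its source $a_i$ to its destination $z_i$, a release time $r_i$, a size $s_i$ and a deadline $d_i$. All of these data are known in advance. A **rate control** gives $f_i$ an integrable rate $x_i(t)\ge0$ that vanishes outside $[r_i,d_i]$. It is feasible if, at all times, the rates on each link $e$ sum to at most $c(e)$. The deadline of $f_i$ is **satisfied** if

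$$\int_{r_i}^{d_i}x_i(t)\,dt\ge s_i .$$

The offline problem asks for a feasible piecewise constant rate control satisfying as many deadlines as possible. For $\rho\ge1$, a $\rho$-approximation algorithm returns one that satisfies at least $1/\rho$ times the optimal number.

### B. Forbidden Sets

Let $\mathcal B$ be a family of nonempty subsets of $\{1,\dots,n\}$, called **forbidden sets**. A set $I\subseteq\{1,\dots,n\}$ is **admissible** if it contains no forbidden set. The next construction extends the use in [1] of one shared link per conflicting pair.

**Proposition 1.** *In time polynomial in $n+|\mathcal B|$ one can construct an instance with $n$ flows, integer capacities, $r_i=0$ and $s_i=d_i=1$, in which a feasible rate control can satisfy the deadlines of all flows in $I$ if and only if $I$ is admissible. When it can, constant rates suffice.*

*Proof:* Take the complete directed graph with nodes $a_i,z_i$ for each $i$ and $B^-,B^+$ for each $B\in\mathcal B$. Give the link $(B^-,B^+)$ capacity $|B|-1$, and every other link capacity $n$. If $B_1,\dots,B_k$ are the forbidden sets containing $i$, route $f_i$ along

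$$a_i\to B_1^-\to B_1^+\to\dots\to B_k^-\to B_k^+\to z_i .$$

Exactly the flows of $B$ use $(B^-,B^+)$. This link carries at most $|B|-1$ units during $[0,1]$, so they cannot all finish. Conversely, if $I$ is admissible, sending the flows of $I$ at rate one and all others at rate zero is feasible. ■

## III. Analysis

We reduce from deciding whether a graph $\Gamma$ is 3-colorable, which is NP-complete [18]. Subsection III-A expresses colorability by polynomial tests, subsection III-B groups the tests into small systems of equations, and subsection III-C turns these systems into flows.

Fix a sufficiently large constant $h_0$. Let $\Gamma$ have $\nu$ vertices, and let $h\ge h_0$ be the least integer with $h^h\ge\nu$. Either $h=h_0$, or $h^h\le(h-1)^{2(h-1)}<\nu^2$. Hence every quantity of size $h^{O(h)}$ is polynomial in $\nu$. Let $\mathbb F$ be the field whose order $q$ is the power of $3$ with $h^3\le q<3h^3$, and put

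$$D=4h^2,\qquad \delta=\frac1{16D}.$$

Fix a set $H\subset\mathbb F$ of $h$ elements and a set $\Lambda\subset\mathbb F\setminus\{0\}$ of $3D$ elements. After adding isolated vertices, we identify the vertex set of $\Gamma$ with $H^h$. All random choices below are uniform.

### A. Polynomial Tests

Every function $H^k\to\mathbb F$ extends to a unique polynomial of degree less than $h$ in each variable. Write points of $\mathbb F^{2h}$ as $u=(u',u'')$ with $u',u''\in\mathbb F^h$. Let $A(u)$ be the extension of the function on $H^{2h}$ that equals $1$ if $u'$ and $u''$ are adjacent, and $0$ otherwise. Let $Z(\lambda)=\prod_{a\in H}(\lambda-a)$.

The unknowns are two arbitrary tables,

$$g:\mathbb F^h\to\mathbb F,\qquad Q=(Q_1,\dots,Q_{2h}):\mathbb F^{2h}\to\mathbb F^{2h}.$$

For a table $T$, call a pair $(u,v)$ of points of its domain **good** if each coordinate of the function $\lambda\mapsto T(u+\lambda v)$ is a polynomial of degree less than $D$.

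There is one **test** for each $(u,v)\in\mathbb F^{2h}\times\mathbb F^{2h}$. The tables pass it if $(u',v')$ is good for $g$, $(u,v)$ is good for $Q$, and

$$A(u)\Big(\big(g(u')-g(u'')\big)^2-1\Big)=\sum_{j=1}^{2h}Z(u_j)\,Q_j(u). \tag{1}$$

We first show that a table with few bad pairs determines a corrected value at every point.

**Proposition 2.** *Let $T:\mathbb F^k\to\mathbb F^\ell$, and suppose that all but at most a fraction $\delta$ of the pairs are good for $T$. Then every $u\in\mathbb F^k$ has a value $T^*(u)$ with the following property. For all but at most a fraction $4D\delta$ of the $v\in\mathbb F^k$, some polynomial map $p:\mathbb F\to\mathbb F^\ell$ of degree less than $D$ satisfies*

$$p(0)=T^*(u),\qquad p(\lambda)=T(u+\lambda v)\quad\text{for all }\lambda\in\Lambda .$$

*Proof:* Choose distinct $\mu_1,\dots,\mu_D\in\Lambda$. Interpolation gives constants $\gamma_i$ such that $P(0)=\sum_i\gamma_iP(\mu_i)$ for every polynomial $P$ of degree less than $D$. For independent random $v$ and $w$, each of the $4D$ pairs

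$$(u+\mu_iw,\;v)\quad(1\le i\le D),\qquad\qquad (u+\lambda v,\;w)\quad(\lambda\in\Lambda)$$

is uniformly distributed. By the union bound and averaging, we can fix $w$ so that these pairs are all good with probability at least $1-4D\delta$ over $v$. Define

$$T^*(u)=\sum_i\gamma_i\,T(u+\mu_iw),\qquad p(\lambda)=\sum_i\gamma_i\,T(u+\mu_iw+\lambda v).$$

Then $p(0)=T^*(u)$. When all the pairs are good, those of the first kind show that $p$ has degree less than $D$. Those of the second kind show that $p(\lambda)=T(u+\lambda v)$ for $\lambda\in\Lambda$. ■

**Proposition 3.** *If $\Gamma$ is 3-colorable, some tables pass every test. If some tables fail at most a fraction $\delta$ of the tests, then $\Gamma$ is 3-colorable.*

*Proof:* Let $g$ be the extension of a proper coloring $H^h\to\mathbb F_3\subseteq\mathbb F$. Distinct elements of $\mathbb F_3$ differ by $\pm1$, so the left side of (1) vanishes on $H^{2h}$. Its total degree is at most $4h(h-1)<D$. Divide it successively by $Z(u_1),\dots,Z(u_{2h})$, obtaining quotients $Q_1,\dots,Q_{2h}$ of total degree less than $D$. The final remainder has degree less than $h$ in each variable and vanishes on $H^{2h}$, so it is zero. Thus (1) holds identically and all pairs are good.

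Now suppose that $g$ and $Q$ fail at most a fraction $\delta$ of the tests. Proposition 2 applies to both tables, and (1) fails on at most a fraction $\delta$ of the points. Fix an edge $u=(u',u'')$ of $\Gamma$ and choose $v=(v',v'')$ at random. With probability at least

$$1-3\cdot4D\delta-3D\delta=\tfrac1{16},$$

both of the following hold:

- Proposition 2 supplies polynomials $p'$ for $g$ at $(u',v')$, $p''$ for $g$ at $(u'',v'')$, and $(p_1,\dots,p_{2h})$ for $Q$ at $(u,v)$.
- Equation (1) holds at $u+\lambda v$ for all $\lambda\in\Lambda$. (Each of these $3D$ points is uniformly distributed.)

For such a $v$, the univariate polynomial

$$A(u+\lambda v)\Big(\big(p'(\lambda)-p''(\lambda)\big)^2-1\Big)-\sum_{j}Z(u_j+\lambda v_j)\,p_j(\lambda)$$

has degree less than $3D$ and vanishes on $\Lambda$, so it is zero. Evaluate it at $\lambda=0$. Since $A(u)=1$ and every $Z(u_j)=0$, we obtain

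$$g^*(u')-g^*(u'')=\pm1 .$$

This holds for every edge. Therefore, if $\pi:\mathbb F\to\mathbb F_3$ is any $\mathbb F_3$-linear map with $\pi(1)=1$, then $\pi\circ g^*$ is a proper coloring. ■

### B. Blocks of Equations

A **block** is a list of equations over $\mathbb F$, each involving one, two or three variables. Different blocks may share variables. An assignment **solves** a block if it satisfies all of its equations.

**Proposition 4.** *In time $h^{O(h)}$ one can construct a list of blocks, each with at most $h^{10}$ variables, with the following properties. If $\Gamma$ is 3-colorable, one assignment solves all the blocks. Otherwise every assignment solves at most a fraction $64/h$ of them.*

*Proof:* Make each scalar entry of $g$ and $Q$ a variable. A function $\mathbb F\to\mathbb F$ has degree less than $D$ exactly when each of its $q$ values agrees with the interpolation from its values at $D$ fixed points. A test consists of $2h+1$ such conditions and of (1), where $A(u)$ and $Z(u_j)$ are known constants. It can therefore be checked with $O(hqD)=O(h^6)$ field operations and equality comparisons.

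Introduce a new variable, private to the test, for the result of each operation. The test becomes $O(h^6)$ equations in at most three variables each. These equations can be satisfied, for given tables, exactly when the tables pass the test.

The tests are indexed by $\mathbb F^{4h}$. For each $(\alpha,\beta)\in\mathbb F^{4h}\times\mathbb F^{4h}$, form a block from the equations of the $q$ tests $\alpha+\lambda\beta$, $\lambda\in\mathbb F$. It has $O(h^9)$ variables, which is at most $h^{10}$ because $h_0$ is large. If $\Gamma$ is 3-colorable, Proposition 3 gives an assignment solving every block.

Otherwise, by Proposition 3, the tables in any assignment fail a fraction $\varphi>\delta$ of the tests. In a random block the $q$ tests are uniform and pairwise independent. The number of failed tests among them thus has mean $\varphi q$ and variance at most $\varphi q$. The block is solved only if this number is zero, and by Chebyshev's inequality that has probability at most

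$$\frac1{\varphi q}<\frac{16D}{q}\le\frac{64}{h}. \qquad ■$$

### C. NP-hardness

We can now prove the theorem of [1].

**Proposition 5 (main result).** *Finding an optimal piecewise constant rate control in the offline problem is NP-hard. Unless P=NP, there is no polynomial-time $\rho$-approximation algorithm for any constant $\rho\ge1$. Both statements hold for instances with integer capacities, $r_i=0$ and $s_i=d_i=1$.*

*Proof:* Choose $h_0>65\rho$ and take the blocks of Proposition 4.

**Flows.** A **cell** is a pair $(b,w)$, where $b$ is a block and $w\in\mathbb F^{10h}$. Let $N$ be the number of cells. Create a flow $(b,w,a)$ for every cell $(b,w)$ and every $a\in\mathbb F$. Serving this flow will mean writing $a$ in that cell.

In each block $b$, give the variables $X$ distinct labels $e_{b,X}\in\{0,1\}^{10h}$, each with exactly ten ones. There are enough labels, since $\binom{10h}{10}\ge h^{10}$. A **witness for $X=a$** is a set of flows

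$$\big\{\,(b,\;e_{b,X}+\lambda v,\;p(\lambda))\;:\;\lambda\in L\,\big\}. \tag{2}$$

Here $b$ is any block containing $X$, $v$ is any vector in $\mathbb F^{10h}$ (possibly zero), $L$ is any set of $11$ nonzero field elements, and $p$ is any polynomial of degree at most $10$ with $p(0)=a$.

**Forbidden sets.** We forbid:

1. every pair of distinct flows in the same cell;
2. for every equation and every choice of values of its variables that violates it, every union of witnesses for these values, one witness per variable.

The witnesses in rule 2 may come from different blocks. There are $h^{O(h)}$ flows, equations and witnesses, and each union involves at most three witnesses. All forbidden sets can therefore be listed in time $h^{O(h)}$, and Proposition 1 yields a scheduling instance in time polynomial in $\nu$. Its optimum is the largest size of an admissible set.

**If $\Gamma$ is 3-colorable, the optimum is at least $N$.** Let $\sigma$ solve all blocks. For each block $b$ define

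$$P_b(w)=\sum_{X\text{ in }b}\sigma(X)\prod_{j:\,(e_{b,X})_j=1}w_j .$$

This polynomial has degree at most $10$. Moreover $P_b(e_{b,X})=\sigma(X)$, because the support of one label never contains the support of another.

Let $I$ consist of the $N$ flows $(b,w,P_b(w))$, one per cell. Suppose that $I$ contains a witness (2) for $X=a$. Then $p(\lambda)$ and $P_b(e_{b,X}+\lambda v)$ agree at $11$ values of $\lambda$, so they are the same polynomial. Setting $\lambda=0$ gives $a=\sigma(X)$. Since $\sigma$ violates no equation, $I$ is admissible.

**If $\Gamma$ is not 3-colorable, the optimum is at most $65N/h$.** Let $I$ be admissible. By rule 1 it has at most one flow in each cell. Call a cell occupied if it has one, and call a block **heavy** if more than a fraction $1/h$ of its cells are occupied.

Let $X$ be a variable of a heavy block $b$. For random $v$, the expected number of nonzero $\lambda$ for which $(b,e_{b,X}+\lambda v)$ is occupied exceeds $(q-1)/h>10$. Hence some $v$ has at least $11$ such $\lambda$. Interpolating the values written in the corresponding cells, at $11$ of these $\lambda$, shows that $I$ contains a witness for some value of $X$.

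For each variable that has a witness in $I$, choose one and assign the witnessed value. Assign all other variables arbitrarily. This single assignment solves every heavy block, since the chosen witnesses for a violated equation would form a set forbidden by rule 2. By Proposition 4, at most a fraction $64/h$ of the blocks are heavy. All blocks have the same number of cells, so

$$|I|\le\frac{64}{h}N+\frac1hN=\frac{65N}{h}<\frac N\rho .$$

A $\rho$-approximation algorithm thus satisfies at least $N/\rho$ deadlines if and only if $\Gamma$ is 3-colorable. This proves the inapproximability, and the case $\rho=1$ proves NP-hardness. ■

## IV. Conclusion

We have derived the NP-hardness and constant-factor inapproximability of offline flow deadline scheduling directly from 3-coloring, with no gap assumed at the start. The step that saves the work is the last one: any sufficiently dense set of served flows contains a witness for each variable of a block, and the links enforce the equations on all witnesses at once.

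The construction uses forbidden sets of up to $33$ flows, so it does not reprove the PCP theorem or the inapproximability of MIS in graphs. The reduction in [1] also works with unit capacities and transfers the stronger ratios known for MIS. Those refinements are not part of the theorem stated there, and we do not obtain them here.
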